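# Coupled Canonical Polyadic and Block Term Decompositions in Noise: Optimal Rates for the Common Factor Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness theory for the coupled canonical polyadic decomposition (CPD) says when exact tensors determine their common factor matrix. We find how accurately noisy tensors determine it. Let $N$ tensors of size $I\times J\times K$, $2\le I\le J$, and of norm at most one share a $K\times R$ factor matrix whose rank and k-rank both equal $\rho\ge2$. The other factors are arbitrary, subject to a quantitative uniqueness condition that we assume can be met with a margin. The noise is complex Gaussian with known variance $\sigma^2$, and $K$, $R$, and the conditioning are fixed. Put $\tau=\sigma^4IJ$ and $m=R-\rho+2+\lfloor (R-\rho)/(I-1)\rfloor$, and assume $J\ge m$ and $R\le(\rho-1)I$. We prove that the minimax mean squared error has order $\min(1,v/N)$, uniformly in $N,I,J,\sigma$. Here $v=\sigma^2+\sigma^4J$ when $\tau$ is below one constant, and $v=\tau^m$ when $\tau$ is above another. Coupling thus recovers the common factor even when no single tensor can be distinguished from noise. The theorem also covers tensors of different sizes and noise levels, and multilinear rank-$(L,L,1)$ terms. In contrast, for a square common factor and every $\sigma>0$, least squares fitting of the coupled CPD is inconsistent on an open set of parameters.

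**Key words.** coupled decompositions, canonical polyadic decomposition, block term decomposition, compound matrix, minimax rate, incidental parameters

**AMS subject classifications.** 15A69, 15A23, 62C20, 62H25

## 1. Introduction

In multisubject and multimodal studies, several tensors are often modeled by CPDs that have one factor matrix in common. Two benefits are expected from a joint analysis. The common factor should become unique, and it should be estimated more accurately as data sets are added.

The first benefit was established by Sørensen and De Lathauwer [16]. Building on [7], they showed that the common factor $\mathbf C$ is unique if a matrix made of compound matrices of order $R-r_{\mathbf C}+2$ has full column rank. Uniqueness has since been studied for other couplings [5, 9]. To our knowledge, the second benefit has no corresponding theory. It does not follow from uniqueness, or from perturbation bounds such as [4], because every new tensor brings new unknown factors. This is the situation of Neyman and Scott [13], in which maximum likelihood may converge to a wrong value.

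We show that this failure does occur for least squares, the usual way of fitting coupled decompositions [1]. We then determine the best accuracy that any method can reach. The setting is complex Gaussian noise of known variance and a well-conditioned common factor of fixed size, under a quantitative uniqueness condition. For instance, let $k_{\mathbf C}=r_{\mathbf C}$, and let both private dimensions $I,J$ be at least $R-r_{\mathbf C}+2$. When $\sigma^4IJ$ is large, the number of tensors needed for a small error $\varepsilon$ has order

$$
(\sigma^4IJ)^{R-r_{\mathbf C}+2}/\varepsilon^2 .
$$

The compound order in [16] is therefore a property of the estimation problem, and no other method lowers it. We also obtain the exact exponent for a range of formats with one short private mode, where the condition of [16] is not defined.

Several earlier results are close to ours.

- For a *subspace* shared by many matrices, Yang and Ma [21] found an error of spectral methods that does not decrease with the number of matrices. Optimal estimators in related matrix models are given in [2, 15]. For one matrix, the quantities $\sigma^2+\sigma^4J$ and $\sigma^4IJ$ appear in the work of Cai and Zhang [6]. Our target is the set of individual columns of $\mathbf C$, which may outnumber its rank.
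- Removing the noise bias from squared polynomial equations is the idea of adjusted least squares [17]. González-Sanz et al. [10] use it to estimate the equations of a fixed algebraic set at rate $N^{-1/2}$. We need the optimal dependence on the noise and on the dimensions as well.
- Our lower bound uses moment matching, as in [3, 20], and the second moment calculation familiar from spiked matrix models (see, e.g., [8]).

Section 2 recalls the models and the results that we use. Section 3 concerns exact decompositions and gives (i) the least degree of the equations imposed by a common factor and (ii) stable uniqueness conditions in that degree. Section 4 concerns noisy decompositions and gives (iii) a lower bound for all estimators and (iv) an estimator that attains it outside a bounded range of $\sigma^4IJ$. Section 5 treats least squares, and section 6 concludes.

### 1.1. Notation

We write $\otimes$, $\odot$, and $\circ$ for the Kronecker, Khatri–Rao, and outer products. The rank and k-rank of $\mathbf C$ are $r_{\mathbf C}$ and $k_{\mathbf C}$, and $\omega(\mathbf x)$ counts the nonzero entries of $\mathbf x$. The Euclidean or Frobenius norm is $\|\cdot\|$, its inner product is $\langle\cdot,\cdot\rangle$, and the spectral norm is $\|\cdot\|_2$. An *isometry* is a matrix with orthonormal columns. A *standard Gaussian* array has independent circular complex Gaussian entries of variance one.

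The compound matrix $C_m(\mathbf M)$ holds the $m\times m$ minors of $\mathbf M$. It represents $\mathbf M^{\otimes m}$ on antisymmetric tensors. Hence $C_m$ is multiplicative, maps isometries to isometries, and satisfies

$$
\|C_m(\mathbf M)\|\le1,\qquad \|C_m(\mathbf M)-C_m(\mathbf M')\|\le m\|\mathbf M-\mathbf M'\|\qquad\text{if }\|\mathbf M\|,\|\mathbf M'\|\le1. \tag{1.1}
$$

The same holds with the spectral norm throughout.

We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on the parameters $K,R,L,\gamma,\kappa$ introduced below. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2. Coupled CPD and coupled BTD

### 2.1. Definitions and matrix representation

Fix $L\ge1$ and put $p=LR$. For $\mathbf C=[\mathbf c_1,\dots,\mathbf c_R]\in\mathbb C^{K\times R}$, define

$$
V(\mathbf C)=\Big\{\sum_{r=1}^R\mathbf E_r\circ\mathbf c_r:\ \mathbf E_r\in\mathbb C^{I\times J},\ r_{\mathbf E_r}\le L\Big\}.
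$$

The format $(I,J)$ will be clear from the context. Tensors $\mathcal X^{(n)}\in\mathbb C^{I_n\times J_n\times K}$, $n=1,\dots,N$, have *common factor* $\mathbf C$ if they all lie in $V(\mathbf C)$. For $L=1$ this is the coupled CPD model. For $L>1$ it is the coupled block term decomposition (BTD) of [16], with equal block ranks. We treat the two together.

Let $\widetilde{\mathbf C}=[\tilde{\mathbf c}_1,\dots,\tilde{\mathbf c}_p]$ list each column of $\mathbf C$ exactly $L$ times. We identify a tensor with its $KI\times J$ unfolding. The elements of $V(\mathbf C)$ are then

$$
\mathbf X=(\widetilde{\mathbf C}\odot\mathbf A)\mathbf B^T,\qquad \mathbf A\in\mathbb C^{I\times p},\quad \mathbf B\in\mathbb C^{J\times p}.
$$

We call $\mathbf A$ and $\mathbf B$ the *private factors*. For $\mathbf P\in\mathbb C^{K\times K}$, put

$$
\mathbf X[\mathbf P]=(\mathbf P\otimes\mathbf I)\mathbf X=\big((\mathbf P\widetilde{\mathbf C})\odot\mathbf A\big)\mathbf B^T. \tag{2.1}
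$$

Taking isometries $\mathbf U,\mathbf V$ whose ranges contain those of $\mathbf A,\mathbf B$ gives

$$
\mathbf X=(\mathbf I\otimes\mathbf U)\mathbf G\mathbf V^T, \tag{2.2}
$$

where the *core* $\mathbf G\in V(\mathbf C)$ has format $(\min(I,p),\min(J,p))$.

### 2.2. Known uniqueness results and tools

**Theorem 2.1** ([16, Proposition 4.6]). *Let $L=1$, $k_{\mathbf C}\ge1$, and $m=R-r_{\mathbf C}+2$. Stack the matrices $C_m(\mathbf A^{(n)})\odot C_m(\mathbf B^{(n)})$ over all $n$ with $\min(I_n,J_n)\ge m$. If the result has full column rank, then $\mathbf C$ is unique up to column scaling and permutation.*

**Lemma 2.2** (Kruskal's permutation lemma [11]). *Let $\mathbf C,\mathbf C'\in\mathbb C^{K\times R}$ with $k_{\mathbf C}\ge1$. Suppose that $\omega(\mathbf C^T\mathbf x)\le\omega(\mathbf C'^T\mathbf x)$ whenever $\omega(\mathbf C'^T\mathbf x)\le R-r_{\mathbf C'}+1$. Then $\mathbf C'$ equals $\mathbf C$ up to column scaling and permutation.*

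**Lemma 2.3** (matroid union theorem [14, Chapter 42]). *Given a list of $q$ vectors, the largest size of a sublist that splits into at most $I$ linearly independent lists is*

$$
\min_Z\big(q-|Z|+I\dim\operatorname{span}Z\big),
$$

*where $Z$ runs over all sublists.*

## 3. New results for exact coupled decompositions

### 3.1. Definitions and notation

Fix $2\le\rho\le\min(K,R)$ and $0<\gamma\le1$. Let $\mathscr C$ be the set of $K\times R$ matrices of rank $\rho$ with unit columns, in which every $\rho$ columns have smallest singular value at least $\gamma$. This set is compact. Every normalized matrix with $k_{\mathbf C}=r_{\mathbf C}=\rho$ belongs to it for some $\gamma$. We measure errors by the pseudometric

$$
d(\mathbf C,\mathbf C')=\min\|\mathbf C-\mathbf C'\boldsymbol\Pi\mathbf D\|,
$$

where $\boldsymbol\Pi$ is a permutation matrix and $\mathbf D$ is diagonal and unitary.

For $I>L$, define

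$$
j=1+\Big\lfloor\frac{L(R-\rho)}{I-L}\Big\rfloor,\qquad t=\rho-j,\qquad m=L(R-t)+1. \tag{3.1}
$$

These integers satisfy

$$
(j-1)(I-L)\le L(R-\rho),\qquad jI\ge m. \tag{3.2}
$$

We call $(I,J)$ *admissible* if $L<I\le J$, $t\ge1$, and $J\ge m$. The inequality $I\le J$ only orders the private modes, and $t\ge1$ is equivalent to $L(R-1)<(\rho-1)I$. For an admissible format, $m\le p$. Since $j=1$ whenever $I\ge p$, the core format in (2.2) is admissible with the same $j,t,m$. Table 1 lists some cases.

**Table 1.** *The order $m$ in some admissible formats, with $J\ge\max(I,m)$.*

| Model | Common factor | Shorter private mode | $m$ |
|---|---|---|---|
| CPD | $\rho=R$ | $I\ge2$ | $2$ |
| CPD | $\rho\le R$ | $I\ge R-\rho+2$ | $R-\rho+2$ |
| CPD | $R\le2\rho-2$ | $I=2$ | $2(R-\rho+1)$ |
| BTD | $\rho=R$ | $I>L$ | $L+1$ |
| BTD | $\rho\le R$ | $I>L(R-\rho+1)$ | $L(R-\rho+1)+1$ |

For $S\subseteq\{1,\dots,R\}$, let $\mathbf P_S(\mathbf C')$ be the orthogonal projector with kernel $\operatorname{span}\{\mathbf c'_r:r\in S\}$. In an admissible format, define

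$$
f(\mathbf X;\mathbf C')=\sum_{|S|=t}\big\|C_m\big(\mathbf X[\mathbf P_S(\mathbf C')]\big)\big\|^2 . \tag{3.3}
$$

If $\mathbf X\in V(\mathbf C)$, then $\mathbf X[\mathbf P_S(\mathbf C)]$ has rank at most $L(R-t)=m-1$ by (2.1). Thus $f(\mathbf X;\mathbf C)=0$. Isometries in the private modes do not change $f$.

### 3.2. Least degree of the equations

We first show that, once the range of $\mathbf C$ is given, nothing of lower degree can replace the minors in (3.3).

**Theorem 3.1.** *Let $\mathbf C\in\mathscr C$, and let $(I,J)$ be admissible. The least degree of a nonzero polynomial on $\mathbb C^I\otimes\mathbb C^J\otimes\operatorname{range}(\mathbf C)$ that vanishes on $V(\mathbf C)$ is $m$.*

*Proof.* In suitable bases, $\mathbf X[\mathbf P_S(\mathbf C)]$ runs over all $jI\times J$ matrices on this space. As $jI\ge m$ and $J\ge m$, its minors supply nonzero equations of degree $m$.

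Suppose that $F\neq0$ has degree less than $m$ and vanishes on $V(\mathbf C)$. The set $V(\mathbf C)$ is invariant under scaling each of the $I$ horizontal slices. We may therefore take $F$ homogeneous of degree $k_i$ in slice $i$, with $k_1\ge\dots\ge k_I$ after reordering. Put $e=k_{L+1}+\dots+k_I$. Then

$$
e\le L(R-\rho).
$$

Indeed, if $k_{L+1}\le j-1$, this follows from (3.2). Otherwise $k_1+\dots+k_L\ge Lj$, and $e\le m-1-Lj=L(R-\rho)$.

We differentiate $F$ successively in $e$ directions $\mathcal T_1,\dots,\mathcal T_e$. Each will have the form $\mathbf e_i\circ\mathbf b\circ\tilde{\mathbf c}_l$, with $i>L$ and with an index $l$ not used before. At every step at least $L\rho$ indices are unused. They involve at least $\rho$ different columns of $\mathbf C$, so the available directions span all tensors supported in the slices $i>L$. We can thus keep the derivative nonzero at every step. The resulting polynomial $F_e\ne0$ depends only on the first $L$ slices.

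Take $L\rho$ unused indices, order them so that copies of a column are adjacent, and deal them cyclically into groups $Z_1,\dots,Z_L$. Each group consists of $\rho$ different columns and so gives a basis of $\operatorname{range}(\mathbf C)$. Every tensor supported in the first $L$ slices can therefore be written as

$$
\mathcal Z=\sum_{i=1}^L\sum_{l\in Z_i}\mathbf e_i\circ\mathbf b_l\circ\tilde{\mathbf c}_l .
$$

No index has been used twice, so $\mathcal Z+s_1\mathcal T_1+\dots+s_e\mathcal T_e\in V(\mathbf C)$ for all scalars $s_1,\dots,s_e$. Applying $F$ and differentiating once in each scalar gives $F_e(\mathcal Z)=0$. This contradicts $F_e\neq0$. ∎

### 3.3. Stable uniqueness conditions for the common factor matrix

Let $w_n\ge0$ with $\sum_nw_n=1$. Our quantitative uniqueness condition is

$$
\sum_{n=1}^Nw_nf(\mathbf X^{(n)};\mathbf C')\ \ge\ \kappa\,d(\mathbf C,\mathbf C')^2\qquad\text{for all }\mathbf C'\in\mathscr C, \tag{3.4}
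$$

where $\kappa>0$ and each term uses the values $t_n,m_n$ of its own format. It implies that $\mathbf C$ is the only common factor in $\mathscr C$, up to scaling and permutation. It does not require any individual decomposition to be unique. Proposition 3.4 gives sufficient conditions for it.

**Lemma 3.2.** *There is a constant $1\le c_1\lesssim1$, independent of $\kappa$, such that*

$$
\big|f(\mathbf X;\mathbf C')^{1/2}-f(\mathbf X';\mathbf C')^{1/2}\big|\le c_1\,d(\mathbf C,\mathbf C')\,\|\mathbf X-\mathbf X'\|
$$

*for all $\mathbf C,\mathbf C'\in\mathscr C$ and all $\mathbf X,\mathbf X'\in V(\mathbf C)$ of the same admissible format and of norm at most one.*

*Proof.* Permute and scale the columns of $\mathbf C'$ so that $d(\mathbf C,\mathbf C')=\|\mathbf C-\mathbf C'\|$. Since $f(\mathbf X;\mathbf C)=0$,

$$
C_m(\mathbf X[\mathbf P_S(\mathbf C')])=\big\{C_m(\mathbf P_S(\mathbf C')\otimes\mathbf I)-C_m(\mathbf P_S(\mathbf C)\otimes\mathbf I)\big\}\,C_m(\mathbf X),
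$$

and likewise for $\mathbf X'$. The map $\mathbf P_S$ is Lipschitz on $\mathscr C$. By (1.1), the matrix in braces has spectral norm $\lesssim d(\mathbf C,\mathbf C')$. Subtract the two identities and apply (1.1) again. ∎

Next we need a quantitative permutation lemma for subspaces of dimension $t$; compare [4] for a robust form of Lemma 2.2. With independent standard Gaussian $\mathbf a_l\in\mathbb C^I$, put

$$
h(\mathbf y_1,\dots,\mathbf y_m)=\mathbb E\,\big\|C_m([\mathbf y_1\otimes\mathbf a_1,\dots,\mathbf y_m\otimes\mathbf a_m])\big\|^2 .
$$

This is a Hermitian form in each argument, and $h\le I^m\prod_l\|\mathbf y_l\|^2$ by Hadamard's inequality. Moreover, $h>0$ if the $\mathbf y_l$ split into at most $I$ independent lists, because taking $\mathbf a_l=\mathbf e_i$ on the $i$th list makes the integrand nonzero. Define

$$
\Phi(\mathbf C,\mathbf C')=\sum_{|S|=t}\ \sum_{Z\subseteq\{1,\dots,p\},\,|Z|=m}h\big(\mathbf P_S(\mathbf C')\tilde{\mathbf c}_l:\ l\in Z\big).
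$$

**Lemma 3.3.** *Fix $I>L$ with $t\ge1$. There is $c>0$, depending only on $K,R,L,\gamma,I$, such that $\Phi\ge c\,d^2$ on $\mathscr C\times\mathscr C$.*

*Proof.* We first show that $\Phi(\mathbf C,\mathbf C')=0$ implies $d(\mathbf C,\mathbf C')=0$. Fix $S$ and put $\mathbf y_r=\mathbf P_S(\mathbf C')\mathbf c_r$. Suppose that fewer than $t$ of these vectors vanish. Apply Lemma 2.3 to the list containing each $\mathbf y_r$ exactly $L$ times. The minimum is attained by a sublist that contains all copies of $u$ of the $\mathbf y_r$ and no others. Its value is $L(R-u)+Is$, where the dimension $s$ of the span is at least $\min(u,\rho)-t$. This value is at least $m$ in every case:

- If $u<t$, then $L(R-u)\ge m$.
- If $u=t$, then $s\ge1$ by assumption.
- If $t<u<\rho$, the value is at least $L(R-t)+(I-L)(u-t)$.
- If $u\ge\rho$, it is at least $Ij\ge m$.

Some term of $\Phi$ is then positive, a contradiction. Hence the span of any $t$ columns of $\mathbf C'$ is spanned by $t$ columns of $\mathbf C$.

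This property passes from $u$ columns to $u+1$ columns for $t\le u<\rho$. Indeed, two different $u$-subsets of $u+1$ columns of $\mathbf C'$ have different spans, which together contain at least $u+1$ columns of $\mathbf C$. The cases $u=\rho-1$ and $u=\rho$ give the hypothesis of Lemma 2.2. Thus $d(\mathbf C,\mathbf C')=0$.

Now suppose that $\Phi/d^2\to0$ along a sequence of pairs $(\mathbf C,\mathbf C')$. By compactness and the first part, we may assume that both matrices converge to one $\mathbf C_\infty\in\mathscr C$. Fix $S$ and $r\in S$. Let $Z$ consist of all copies of the columns outside $S$ and one copy of column $r$. The corresponding term of $\Phi$ is a Hermitian form in $\mathbf y=\mathbf P_S(\mathbf C')\mathbf c_r$.

The limit of this form is positive definite. To see this, note that in the limit any $j$ of the projected columns outside $S$ are independent. For $\mathbf y\neq\mathbf 0$, a sublist involving $u\ge1$ of those columns has size at most $\min(Lu+1,m)\le I\min(u,j)$. By Lemma 2.3, the entire list splits into $I$ independent lists.

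Consequently, far enough along the sequence, a fixed multiple of $\Phi$ bounds every $\|\mathbf P_S(\mathbf C')\mathbf c_r\|^2$ with $r\in S$. Fix $r$ and a set $B\ni r$ of size $t+1\le\rho$. Write $\mathbf c_r=\sum_{q\in B}\alpha_q\mathbf c'_q+\mathbf z$, with $\mathbf z$ orthogonal to these columns. For each $q$ in the nonempty set $B\setminus\{r\}$,

$$
\|\mathbf P_{B\setminus\{q\}}(\mathbf C')\mathbf c_r\|^2\ge\gamma^2|\alpha_q|^2+\|\mathbf z\|^2 .
$$

A fixed multiple of $\Phi$ therefore bounds $\sum_r\operatorname{dist}(\mathbf c_r,\operatorname{span}\mathbf c'_r)^2$. This sum is at least $d^2/2$, a contradiction. ∎

**Proposition 3.4.** *Let $\mathbf C\in\mathscr C$.*

(i) *Let $L=1$ and $J_n\ge I_n\ge R-\rho+2$ for all $n$. Multiply the $n$th block of the matrix in Theorem 2.1 by $\sqrt{w_n}$. If the result has full column rank and smallest singular value $g$, then (3.4) holds with $\kappa=cg^2$, where $c>0$ depends only on $K,R,\gamma$.*

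(ii) *Fix $L$ and an admissible format, and let $w_n=1/N$. Draw the pairs $(\mathbf A^{(n)},\mathbf B^{(n)})$ independently from one density with bounded support. There is $\kappa>0$ such that, almost surely, (3.4) holds for all large $N$.*

*Proof.* (i) Fix $\mathbf P=\mathbf P_S(\mathbf C')$. There is a unit vector $\mathbf x$ for which $z_r=\mathbf x^H\mathbf P\mathbf c_r$ satisfies $|z_r|\ge c'\|\mathbf P\mathbf c_r\|$ for all $r$, with $c'=c'(K,R)>0$. A uniformly random $\mathbf x$ has this property with positive probability. Contraction with $\mathbf x$ gives

$$
\|C_m(\mathbf X[\mathbf P])\|\ge\|C_m(\mathbf A\operatorname{diag}(\mathbf z)\mathbf B^T)\|=\|(C_m(\mathbf A)\odot C_m(\mathbf B))\hat{\mathbf z}\|,
$$

where $\hat{\mathbf z}$ lists the products of $m$ distinct entries of $\mathbf z$. The left side of (3.4) is thus at least

$$
g^2c'^{\,2m}\sum_S\sum_{|Z|=m}\prod_{r\in Z}\|\mathbf P_S(\mathbf C')\mathbf c_r\|^2 .
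$$

Now use the upper bound on $h$ and Lemma 3.3, both with $I=m$.

(ii) The entries of $C_m(\mathbf X[\mathbf P])$ are polynomials of degree at most $2m$ in $(\mathbf A,\mathbf B)$. On the space of such polynomials, the empirical mean square converges almost surely to a positive definite form. It eventually dominates a fixed multiple of the mean square under standard Gaussian $(\mathbf A,\mathbf B)$. For Gaussian $\mathbf B$ and $J\ge m$, the matrix $\mathbb E\,C_m(\mathbf B)^HC_m(\mathbf B)$ is a positive multiple of the identity. By (2.1), the Gaussian mean of $f$ is then a positive multiple of $\Phi$, and Lemma 3.3 applies. ∎

## 4. New results for noisy coupled decompositions

### 4.1. Definitions and main theorem

We observe

$$
\mathbf Y^{(n)}=\mathbf X^{(n)}+\sigma_n\mathbf W^{(n)},\qquad n=1,\dots,N,
$$

where the $\mathbf W^{(n)}$ are independent and standard Gaussian, the $\sigma_n>0$ are known, and all formats are admissible. Given a threshold $\tau_-\in(0,1]$, put

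$$
\tau_n=\sigma_n^4I_nJ_n,\qquad
v_n=\begin{cases}\sigma_n^2+\sigma_n^4J_n,&\tau_n\le\tau_-,\\ \tau_n^{m_n},&\tau_n>\tau_-,\end{cases}
\qquad \Lambda=\sum_{n=1}^N\frac1{v_n},\qquad w_n=\frac1{\Lambda v_n}. \tag{4.1}
$$

Let $\Theta(\kappa)$ consist of all $(\mathbf C,\{\mathbf X^{(n)}\})$ such that $\mathbf C\in\mathscr C$, $\mathbf X^{(n)}\in V(\mathbf C)$, $\|\mathbf X^{(n)}\|\le1$, and (3.4) holds with these weights. Define

$$
\mathfrak R=\inf_{\widehat{\mathbf C}}\ \sup_{\Theta(\kappa)}\ \mathbb E\,d(\mathbf C,\widehat{\mathbf C})^2,
$$

where the infimum is over all estimators, including randomized ones.

**Theorem 4.1.** *Fix $K,R,L,\rho,\gamma$ and $\kappa\in(0,1]$, and put $\tau_+=2p^4$. There is $\tau_-\in(0,1]$, depending only on these parameters, such that the following holds for all $N$, all admissible formats, and all noise levels.*

(i) *If $\Theta(2\kappa)$, defined with the same weights, is nonempty, then*

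$$
\mathfrak R\gtrsim\min(1,1/\Lambda_+),\qquad \Lambda_+=\Lambda+\sum_{n:\ \tau_-<\tau_n<\tau_+}I_n .
$$

(ii) *The estimator of subsection 4.3 satisfies $\mathbb E\,d(\mathbf C,\widehat{\mathbf C})^2\lesssim\min(1,1/\Lambda)$ on $\Theta(\kappa)$.*

*In particular, if $\Theta(2\kappa)\neq\emptyset$ and no $\tau_n$ lies in $(\tau_-,\tau_+)$, then $\mathfrak R\asymp\min(1,1/\Lambda)$.*

For $\mathscr C\ne\emptyset$ and small $\kappa$, the nonemptiness assumption is mild. If $L=1$ and all $I_n\ge R$, it holds for every $N$: apply Proposition 3.4(i) to private factors equal to $R^{-1/4}$ times isometries. For any $L$, and tensors of one admissible format and one noise level, it holds for all large $N$: apply Proposition 3.4(ii) to the finitely many core formats.

### 4.2. Lower bound for all estimators

For an array $\mathbf X$ with vectorization $\mathbf x$, put $M_k(\mathbf X)=(\mathbf x\mathbf x^H)^{\otimes k}$. For arrays of norm at most one,

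$$
\|M_k(\mathbf X)\|\le1,\qquad\|M_k(\mathbf X)-M_k(\mathbf X')\|\le2k\|\mathbf X-\mathbf X'\|. \tag{4.2}
$$

**Lemma 4.2.** *Let $\pi_0,\pi_1$ be compactly supported distributions of $\mathbf X$, invariant under $\mathbf X\mapsto e^{\mathrm i\theta}\mathbf X$. Let $\ell_b$ be the density of $\mathbf X+\sigma\mathbf W$, $\mathbf X\sim\pi_b$, relative to the law of $\sigma\mathbf W$. Under the latter law,*

$$
\mathbb E(\ell_0-\ell_1)^2=\sum_{k\ge1}\frac{1}{k!^2\sigma^{4k}}\Big\|\int M_k\,\mathrm d(\pi_0-\pi_1)\Big\|^2 . \tag{4.3}
$$

*Proof.* A fixed signal has density $\exp\big((2\operatorname{Re}\langle\mathbf Y,\mathbf X\rangle-\|\mathbf X\|^2)/\sigma^2\big)$. The product of two such densities has mean $\exp(2\operatorname{Re}\langle\mathbf X,\mathbf X'\rangle/\sigma^2)$. Its average over the phase of $\mathbf X$ is $\sum_k|\langle\mathbf X,\mathbf X'\rangle|^{2k}/(k!^2\sigma^{4k})$. Use $|\langle\mathbf X,\mathbf X'\rangle|^{2k}=\langle M_k(\mathbf X),M_k(\mathbf X')\rangle$, and integrate both variables against $\pi_0-\pi_1$. ∎

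Fix a core format $(I_0,J_0)$, and let $E=\mathbb C^{I_0}\otimes\mathbb C^{J_0}\otimes\operatorname{range}(\mathbf C)$. The map $\Psi=(M_0,\dots,M_{m-1})$ sends $E$ into the real vector space $\mathscr H$ of tuples of Hermitian operators on $\operatorname{Sym}^kE$, $0\le k<m$.

**Lemma 4.3.** *For each $\mathbf C\in\mathscr C$ there are cores $\mathbf G_1=\mathbf 0,\mathbf G_2,\dots,\mathbf G_s\in V(\mathbf C)$ of norm at most one, with $s\lesssim1$, such that every $\psi\in\mathscr H$ can be written as $\sum_i\nu_i\Psi(\mathbf G_i)$ with real $\nu_i$ and $\sum_i|\nu_i|\lesssim\|\psi\|$.*

*Proof.* Suppose that $(\mathbf H_k)\in\mathscr H$ is orthogonal to $\Psi(\mathbf G)$ for all $\mathbf G\in V(\mathbf C)$ with $\|\mathbf G\|<1$. Scaling $\mathbf G$ separates the degrees. Thus

$$
(\mathbf g(\mathbf u)^{\otimes k})^H\,\mathbf H_k\,\mathbf g(\mathbf u)^{\otimes k}=0,
$$

where $\mathbf g(\mathbf u)$ is the vectorized core as a polynomial in its private factors $\mathbf u$. A polynomial in $(\mathbf u,\bar{\mathbf u})$ that vanishes identically has zero coefficients. The identity therefore persists when the left $\mathbf u$ is replaced by an independent variable. By Theorem 3.1, the vectors $\mathbf g(\mathbf u)^{\otimes k}$ span $\operatorname{Sym}^kE$ for $k<m$. Hence every $\mathbf H_k$ is zero.

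We can thus choose cores of norm less than one whose images form a basis of $\mathscr H$, and add $\mathbf 0$. For uniformity, identify $\operatorname{range}(\mathbf C)$ unitarily with $\mathbb C^\rho$. Private factors that work for one $\mathbf C$ work on a neighborhood of it, with a common bound. The claim follows from compactness and the finiteness of the set of core formats. ∎

*Proof of Theorem 4.1(i).* Take $(\mathbf C,\{\mathbf X^{(n)}\})\in\Theta(2\kappa)$. Choose a unit vector in $\operatorname{range}(\mathbf C)$ orthogonal to $\mathbf c_1$. Let $\mathbf Q$ rotate the plane of these two vectors by an angle $\varepsilon\le\gamma/2$, and fix its orthogonal complement. Put $\mathbf C_b=\mathbf Q^b\mathbf C\in\mathscr C$ for $b=0,1$. By considering the distance of $\mathbf Q\mathbf c_1$ to the lines $\operatorname{span}\mathbf c_r$, we get

$$
\|\mathbf Q-\mathbf I\|_2\le\varepsilon,\qquad d(\mathbf C_0,\mathbf C_1)\ge\min(\sin\varepsilon,\gamma-\varepsilon)\ge\varepsilon/2 .
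$$

Put $\delta=\kappa/(8c_1^2)$. For every $n$ we construct priors $\pi_0,\pi_1$ on the unit balls of $V(\mathbf C_0),V(\mathbf C_1)$. With probability at least $1-\delta$, a draw from $\pi_b$ will be a *copy* of $\mathbf X^{(n)}[\mathbf Q^b]$, meaning that the two have a common core. We bound the squared Hellinger distance $H^2=\mathbb E(\sqrt{\ell_0}-\sqrt{\ell_1})^2$ between the resulting observations. It is subadditive over products and is at most $\mathbb E(\ell_0-\ell_1)^2/\inf\ell_0$. We drop the index $n$.

*Case 1: $\tau\ge\tau_+$.* Let $\mathbf G$ be a core of $\mathbf X$. Let $\mu_0$ put mass $1-\delta$ at $\mathbf G$ and mass $\delta/s$ at each $\mathbf G_i$ of Lemma 4.3. Since $\mathbf Q$ preserves $\operatorname{range}(\mathbf C)$, that lemma and (4.2) give a signed measure $\nu$ on the $\mathbf G_i$, of total variation $\lesssim\varepsilon$, such that

$$
\int\Psi\,\mathrm d(\mu_0+\nu)=\int\Psi(\mathbf G'[\mathbf Q^{-1}])\,\mathrm d\mu_0(\mathbf G').
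$$

The component $M_0$ shows that $\nu$ has total mass zero. For $\varepsilon$ below a constant, all $|\nu_i|\le\delta/s$, so $\mu_0+\nu$ is a probability measure with mass at least $1-\delta$ at $\mathbf G$. Let $\mu_1$ be its image under $\mathbf G'\mapsto\mathbf G'[\mathbf Q]$. This map acts on $M_k$ by a fixed unitary conjugation. Hence $\boldsymbol\Delta_k=\int M_k\,\mathrm d(\mu_0-\mu_1)$ satisfies

$$
\boldsymbol\Delta_k=\mathbf 0\quad(k<m),\qquad\|\boldsymbol\Delta_k\|\lesssim k\varepsilon\quad(k\ge m).
$$

Define $\pi_b$ by drawing a core from $\mu_b$ and embedding it as in (2.2), with independent uniformly distributed isometries $\mathbf U,\mathbf V$. Let $\boldsymbol\Omega=\mathbf I\otimes\mathbf U\otimes\mathbf V$, and let primes denote independent copies. Then

$$
\Big\|\int M_k\,\mathrm d(\pi_0-\pi_1)\Big\|^2=\big\|\mathbb E\,\boldsymbol\Omega^{\otimes k}\boldsymbol\Delta_k(\boldsymbol\Omega^H)^{\otimes k}\big\|^2\le\|\boldsymbol\Delta_k\|^2\ \mathbb E\|\mathbf U^H\mathbf U'\|^{2k}\ \mathbb E\|\mathbf V^H\mathbf V'\|^{2k}.
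$$

Each of the at most $p^2$ entries of $\mathbf U^H\mathbf U'$ is distributed as a coordinate of a uniform unit vector in $\mathbb C^I$. Its absolute moment of order $2k$ is $k!(I-1)!/(I+k-1)!\le k!/I^k$. Minkowski's inequality gives $\mathbb E\|\mathbf U^H\mathbf U'\|^{2k}\le p^{2k}k!/I^k$, and similarly for $\mathbf V$. The atom at zero gives $\ell_0\ge\delta/s$. By (4.3),

$$
H^2\lesssim\varepsilon^2\sum_{k\ge m}k^2(p^4/\tau)^k\lesssim\varepsilon^2/\tau^m . \tag{4.4}
$$

*Case 2: $\tau<\tau_+$ and $\sigma^2J\le1$.* Let $\pi_b$ be the point mass at $\mathbf X[\mathbf Q^b]$. Bounding $H^2$ by the Kullback–Leibler divergence gives $H^2\le\varepsilon^2/\sigma^2$.

*Case 3: $\tau<\tau_+$ and $\sigma^2J>1$.* Write $\mathbf X=\mathbf G\mathbf V^T$, where $\mathbf V$ is an isometry with $q=\min(J,p)$ columns and $\mathbf G\in V(\mathbf C)$. Put $a=\lfloor J/q\rfloor\ge J/(2p)$. Let $\pi_b$ be the law of

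$$
a^{-1/2}\big[e^{\mathrm i\theta_1}\mathbf G[\mathbf Q^b],\ \dots,\ e^{\mathrm i\theta_a}\mathbf G[\mathbf Q^b],\ \mathbf 0\big],
$$

with independent uniform phases. This is always a copy of $\mathbf X[\mathbf Q^b]$. The $a$ observed blocks are independent. By Jensen's inequality, the density of each is at least $\exp(-1/(a\sigma^2))\ge e^{-2p}$. Applying (4.2) and (4.3) to each block gives

$$
H^2\lesssim a\sum_{k\ge1}\frac{k^2\varepsilon^2}{k!^2(a\sigma^2)^{2k}}\lesssim\frac{\varepsilon^2}{\sigma^4J}.
$$

In Cases 2 and 3 we have obtained $H^2\lesssim\varepsilon^2/(\sigma^2+\sigma^4J)$. If $\tau>\tau_-$, this is $\lesssim\varepsilon^2I$.

Now draw the $N$ tensors independently from their priors. The total squared Hellinger distance is $\lesssim\varepsilon^2\Lambda_+$. Choose $\varepsilon^2=c\min(1,1/\Lambda_+)$, with $c$ small enough that the total variation distance is at most $1/4$.

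It remains to check membership in $\Theta(\kappa)$. Both $f$ and $d$ are invariant under a simultaneous unitary change of the common mode. Thus $(\mathbf C_b,\{\mathbf X^{(n)}[\mathbf Q^b]\})\in\Theta(2\kappa)$, and passing to copies preserves this. By Lemma 3.2 with $\mathbf X'=\mathbf 0$, replacing tensors of total weight $\eta$ lowers the left side of (3.4) by at most $c_1^2\eta\,d^2$. The total weight of the draws that are not copies has mean at most $\delta$. By Markov's inequality, the drawn instance lies in $\Theta(\kappa)$ with probability at least $7/8$.

For any estimator, the two events $\{d(\mathbf C_b,\widehat{\mathbf C})\ge\varepsilon/4\}$ cover the sample space. Their probabilities under the respective priors sum to at least $3/4$. For one value of $b$, this event and membership in $\Theta(\kappa)$ therefore occur together with probability at least $1/4$. Hence $\mathfrak R\ge\varepsilon^2/64$. ∎

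### 4.3. An estimator with the optimal rate

The estimator has three steps. The first is the standard splitting of a Gaussian observation by added noise (see, e.g., [12]).

1. *Split.* For each $n$, draw standard Gaussian $\mathbf W',\mathbf W''$ and put
$$
\mathbf Y_k^{(n)}=\mathbf Y^{(n)}+\sigma_n(\zeta^k\mathbf W'+\zeta^{2k}\mathbf W''),\qquad k=0,1,2,\quad\zeta=e^{2\pi\mathrm i/3}.
$$
Since $1+\zeta+\zeta^2=0$, these are independent observations of $\mathbf X^{(n)}$ with noise variance $3\sigma_n^2$.

2. *Compress.* If $\tau_n\le\tau_-$ and $I_n>p$, let $\mathbf U_n$ hold the $p$ dominant left singular vectors of the $I_n\times J_nK$ unfolding of $\mathbf Y_0^{(n)}$. Replace $\mathbf Y_k^{(n)}$ by $(\mathbf I\otimes\mathbf U_n^H)\mathbf Y_k^{(n)}$ for $k=1,2$. For all other $n$, put $\mathbf U_n=\mathbf I$.

3. *Minimize.* Let $\widehat{\mathbf C}$ minimize over $\mathscr C$ the function
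$$
\widehat F(\mathbf C')=\sum_nw_n\sum_{|S|=t_n}\operatorname{Re}\Big\langle C_{m_n}\big(\mathbf Y_1^{(n)}[\mathbf P_S(\mathbf C')]\big),\ C_{m_n}\big(\mathbf Y_2^{(n)}[\mathbf P_S(\mathbf C')]\big)\Big\rangle .
$$

The compound matrices need not be formed, because $\langle C_m(\mathbf M),C_m(\mathbf M')\rangle$ is the $m$th elementary symmetric function of the eigenvalues of $\mathbf M\mathbf M'^H$. The last step is nonconvex, but it has only $KR$ complex unknowns, whatever the number and the sizes of the tensors.

**Lemma 4.4.** *Let $\mathbf X\in\mathbb C^{KI\times J}$ have rank at most $p$ and norm at most one, and let $m\le p$. Let $\mathbf Y_1,\mathbf Y_2$ be independent observations of $\mathbf X$ with Gaussian noise of variance $3\sigma^2$. For $\|\mathbf P\|_2\le1$, the variable $\langle C_m(\mathbf Y_1[\mathbf P]),C_m(\mathbf Y_2[\mathbf P])\rangle$ has mean $\|C_m(\mathbf X[\mathbf P])\|^2$ and variance $\lesssim\sigma^2+\tau+\tau^m$, where $\tau=\sigma^4IJ$.*

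*Proof.* A minor is affine in each entry, so $\mathbb E\,C_m(\mathbf Y_k)=C_m(\mathbf X)$. This gives the mean. Write the vectorized $C_m(\mathbf Y_k)$ as $\boldsymbol\mu+\boldsymbol\xi_k$, where $\|\boldsymbol\mu\|\le1$ and $\boldsymbol\xi_k$ is centered with covariance $\boldsymbol\Sigma$. The variable equals $(\boldsymbol\mu+\boldsymbol\xi_2)^H\boldsymbol\Gamma(\boldsymbol\mu+\boldsymbol\xi_1)$ for a matrix with $\|\boldsymbol\Gamma\|_2\le1$. Its variance is at most $2\|\boldsymbol\Sigma\|_2+\|\boldsymbol\Sigma\|^2$.

These norms are invariant under unitary transformations of $\mathbf X$, so we take $\mathbf X$ diagonal. Call its zero rows and columns *outer*. Multiplying one of them by a phase preserves the law of $\mathbf Y_k$. Two minors are therefore uncorrelated unless they use the same outer rows and columns. Thus $\boldsymbol\Sigma$ is block diagonal, with blocks of size at most $4^p$.

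There are $\lesssim I^aJ^b$ minors with $a$ outer rows and $b$ outer columns. After centering, each is a sum of boundedly many terms, and each term has between $\max(a,b,1)$ and $m$ distinct noise factors. Its variance is $\lesssim\sum_{k=\max(a,b,1)}^m\sigma^{2k}$. Since the blocks have bounded size,

$$
\|\boldsymbol\Sigma\|_2\lesssim\sigma^2+\sigma^{2m},\qquad
\|\boldsymbol\Sigma\|^2\lesssim\sum_{k=1}^m\ \sum_{a,b\le k}I^aJ^b\sigma^{4k}\lesssim\tau+\tau^m .
$$

Finally, $\sigma^{2m}\le\sigma^2+\tau^m$. ∎

*Proof of Theorem 4.1(ii).* Put $\widetilde{\mathbf X}^{(n)}=(\mathbf I\otimes\mathbf U_n\mathbf U_n^H)\mathbf X^{(n)}$. Compression changes only a private factor, so $\widetilde{\mathbf X}^{(n)}\in V(\mathbf C)$ however inaccurate $\mathbf U_n$ may be. Conditionally on all $\mathbf Y_0^{(n)}$, the mean of $\widehat F$ is

$$
\widetilde F(\mathbf C')=\sum_nw_nf(\widetilde{\mathbf X}^{(n)};\mathbf C'),\qquad\widetilde F(\mathbf C)=0 .
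$$

*Effect of compression.* Let $\eta=\sum_nw_n\|\mathbf X^{(n)}-\widetilde{\mathbf X}^{(n)}\|^2$. Lemma 3.2, Minkowski's inequality, and (3.4) give $\widetilde F^{1/2}\ge(\sqrt\kappa-c_1\sqrt\eta)\,d$. Hence

$$
\widetilde F(\mathbf C')\ge\tfrac\kappa4\,d(\mathbf C,\mathbf C')^2\quad\text{on }\mathscr C,\qquad\text{provided that }\eta\le\kappa/(4c_1^2). \tag{4.5}
$$

Consider a tensor that is compressed, and drop its index. Let $\mathbf M$ and $\mathbf Z=\mathbf M+\sqrt3\sigma\mathbf W$ be the $I\times JK$ unfoldings of $\mathbf X$ and $\mathbf Y_0$. Put

$$
D=\|\mathbf Z\mathbf Z^H-3\sigma^2JK\,\mathbf I-\mathbf M\mathbf M^H\|_2 .
$$

The isometry $\mathbf U$ maximizes $\operatorname{tr}(\mathbf U^H\mathbf Z\mathbf Z^H\mathbf U)$. Comparing it with an $I\times p$ isometry whose range contains that of $\mathbf M$ gives $\|\mathbf X-\widetilde{\mathbf X}\|^2\le2pD$.

We use the Gaussian bound $\mathbb E\|\mathbf W\mathbf W^H-JK\,\mathbf I\|_2\lesssim\sqrt{IJK}+I$, which follows from [18, Theorem 4.6.1] applied to the stacked real and imaginary parts. Also, $\mathbb E\|\mathbf M\mathbf W^H\|^2\le I$. Since $I\le J$ and $\tau\le\tau_-\le1$,

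$$
\mathbb ED\lesssim\sigma\sqrt I+\sigma^2\sqrt{IJ}\lesssim\tau_-^{1/4},
$$

with constants independent of $\tau_-$. As a function of $\mathbf W$, $D$ is locally Lipschitz with gradient norm at most $2\sqrt3\sigma\|\mathbf Z\|_2$. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}D\lesssim\sigma^2\,\mathbb E\|\mathbf Z\|_2^2\lesssim\sigma^2(1+\sigma^2J)=v .
$$

Thus $\eta\le2p\sum_nw_nD_n$, summed over the compressed tensors. Fix $\tau_-$ so that this sum has mean at most $\kappa/(8c_1^2)$. Its variance is $\lesssim\sum_nw_n^2v_n=1/\Lambda$. By Chebyshev's inequality, the proviso in (4.5) fails with probability $\lesssim1/\Lambda$.

*Fluctuation of $\widehat F$.* Condition on all $\mathbf Y_0^{(n)}$. For tensor $n$, the variance in Lemma 4.4 is $\lesssim v_n$. If $\tau_n>\tau_-$, this follows from $\sigma_n^2\le\tau_n^{1/2}$. If $\tau_n\le\tau_-$, the first dimension is now $\min(I_n,p)$, so the value of $\tau$ in that lemma is at most $\min(1,p\sigma_n^4J_n)$.

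Grouping the tensors by the value of $t_n$, write

$$
\widehat F(\mathbf C')-\widetilde F(\mathbf C')=\sum_{t=1}^{\rho-1}\sum_{|S|=t}e_t(\mathbf P_S(\mathbf C')).
$$

Each $e_t$ is a random polynomial of degree at most $2p$ in the real and imaginary parts of a $K\times K$ matrix. By independence, $\mathbb E\,e_t(\mathbf P)^2\lesssim\sum_nw_n^2v_n=1/\Lambda$ for $\|\mathbf P\|_2\le1$. These polynomials lie in a fixed finite-dimensional space, on which the $L^2$ norm over this ball bounds the Lipschitz constant. The Lipschitz constant $\beta$ of $\widehat F-\widetilde F$ on $\mathscr C$ therefore satisfies $\mathbb E\beta^2\lesssim1/\Lambda$. It is also a Lipschitz constant for $d$, since both functions are invariant under column permutations and phases.

*Conclusion.* We have $\widehat F(\widehat{\mathbf C})\le\widehat F(\mathbf C)$ and $\widetilde F(\mathbf C)=0$. Whenever (4.5) applies,

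$$
\tfrac\kappa4\,d(\mathbf C,\widehat{\mathbf C})^2\le\widetilde F(\widehat{\mathbf C})\le(\widetilde F-\widehat F)(\widehat{\mathbf C})-(\widetilde F-\widehat F)(\mathbf C)\le\beta\,d(\mathbf C,\widehat{\mathbf C}).
$$

Hence $d^2\le16\beta^2/\kappa^2$ outside an event of probability $\lesssim1/\Lambda$. Since $d^2\le4R$ always, the claim follows. ∎

### 4.4. Consequences and examples

**Corollary 4.5.** *Let all tensors have the same admissible format and noise level, and let $\Theta(2\kappa)\neq\emptyset$. Then*

$$
\mathfrak R\asymp
\begin{cases}
\dfrac{\sigma^2+\sigma^4J}{N},&\sigma^4IJ\le\tau_-,\\[2mm]
\min\Big(1,\dfrac{(\sigma^4IJ)^m}{N}\Big),&\sigma^4IJ\ge\tau_+ .
\end{cases}
$$

*Proof.* Here $\Lambda_+=\Lambda=N/v$, and $v\le1$ in the first case. ∎

At $\sigma^4IJ=\tau_-$ the error has order $1/(NI)$, and at $\sigma^4IJ=\tau_+$ it has order $1/N$. Raising the noise by a constant factor thus multiplies the error by a factor of order $I$.

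Far above this transition, a single tensor with randomly oriented private factors is nearly indistinguishable from noise. Indeed, the calculation leading to (4.4) bounds its $\chi^2$ divergence from pure noise by $\sum_{k\ge1}(p^4/\tau)^k$. The coupled tensors nevertheless determine $\mathbf C$ at rate $N^{-1/2}$.

As an example, fix the format and a small target error, and let $\sigma$ grow. A coupled CPD whose common factor has full column rank needs $N\asymp\sigma^8$ tensors. For $4\times4\times4$ tensors with $R=5$ and $\rho=4$, it needs $N\asymp\sigma^{12}$. For $4\times6\times3$ tensors with $R=6$ and $\rho=3$, Theorem 2.1 cannot be used, as noted in [16]. Here (3.1) gives $m=6$, and $N\asymp\sigma^{24}$.

These rates are worst cases over the private factors. Further assumptions, such as statistical independence of the terms, may allow faster ones.

The weighting of data blocks of different sizes is a recurring question in coupled analysis [19]. For our cost function, the weights in (4.1) are rate optimal outside the transition range.

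## 5. Inconsistency of least squares

Let $L=1$ and $K=R=\rho$, and let all tensors have the same format and noise level. After the private factors are eliminated, least squares minimizes

$$
\mathrm{LS}_N(\mathbf C')=\frac1N\sum_{n=1}^N\operatorname{dist}\big(\mathbf Y^{(n)},V(\mathbf C')\big)^2 .
$$

This is also the maximum likelihood criterion.

**Theorem 5.1.** *Let $I,J,R\ge2$ and $\sigma>0$. There is a nonempty open set of triples $(\mathbf A,\mathbf B,\mathbf C)$, with $\mathbf C$ nonsingular and normalized, that has the following property. Let $\mathbf A^{(n)}=\mathbf U_n\mathbf A$ and $\mathbf B^{(n)}=\mathbf V_n\mathbf B$ for arbitrary fixed unitary $\mathbf U_n,\mathbf V_n$. Then there is $\eta>0$ such that, almost surely, for all large $N$,*

$$
\inf_{d(\mathbf C,\mathbf C')\le\eta}\mathrm{LS}_N(\mathbf C')\ \ge\ \inf_{\mathbf C'}\mathrm{LS}_N(\mathbf C')+\eta .
$$

*The set contains every $(\mathbf A,\mathbf B,\mathbf I)$ with $\operatorname{Re}\langle\mathbf a_1\mathbf b_1^T,\mathbf a_2\mathbf b_2^T\rangle>0$.*

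*Proof.* For nonsingular $\mathbf C'$ and $\mathbf C''$, the map $\mathbf X\mapsto\mathbf X[\mathbf C''\mathbf C'^{-1}]$ sends the closed cone $V(\mathbf C')$ onto $V(\mathbf C'')$. A point of a cone nearest to $\mathbf Y$ has norm at most $\|\mathbf Y\|$. Hence

$$
\operatorname{dist}(\mathbf Y,V(\mathbf C''))\le\operatorname{dist}(\mathbf Y,V(\mathbf C'))+\|\mathbf C''\mathbf C'^{-1}-\mathbf I\|_2\|\mathbf Y\| .
$$

By unitary invariance, the terms of $\mathrm{LS}_N$ are independent and identically distributed. The strong law and the last inequality show that $\mathrm{LS}_N$ converges almost surely to its mean $\mathrm{LS}$, uniformly on compact sets of nonsingular matrices. This mean is jointly continuous in $\mathbf C'$ and $(\mathbf A,\mathbf B,\mathbf C)$. It therefore suffices to find, for each triple in the last sentence of the theorem, a nonsingular $\mathbf C^*$ with $\mathrm{LS}(\mathbf C^*)<\mathrm{LS}(\mathbf I)$.

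For such a triple, the frontal slices $\mathbf Y_r=\mathbf E_r+\sigma\mathbf W_r$ are independent, where $\mathbf E_r=\mathbf a_r\mathbf b_r^T$. Write $\mathbf Y_r=\widehat{\mathbf E}_r+\mathbf N_r$, with $\widehat{\mathbf E}_r$ the best rank-1 approximation. We claim that

$$
\mathbb E\,\widehat{\mathbf E}_r=\alpha_r\mathbf E_r,\qquad\mathbb E\,\mathbf N_r=\beta_r\mathbf E_r,\qquad\alpha_r,\beta_r>0\qquad(r=1,2). \tag{5.1}
$$

By unitary equivariance, take $\mathbf E_r=\lambda\mathbf e_1\mathbf e_1^T$ with $\lambda>0$. Sign changes of the other rows or columns show that both means are supported on the $(1,1)$ entry. Complex conjugation shows that they are real.

Let $x$ and $y$ be the real parts of the $(1,1)$ entries of $\widehat{\mathbf E}_r$ and $\mathbf N_r$. Under pure noise, the singular vectors are uniformly distributed and independent of the singular values. Thus $(x,y)$ has the same law as each of $(\pm x,\pm y)$, and neither variable is almost surely zero. The density of $\mathbf Y_r$ relative to pure noise is proportional to $e^{\theta(x+y)}$, where $\theta=2\lambda/\sigma^2$. With $\mathbb E_0$ denoting the pure noise mean, $\mathbb Ex$ and $\mathbb Ey$ are therefore positive multiples of

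$$
\mathbb E_0[x\sinh(\theta x)\cosh(\theta y)]>0\qquad\text{and}\qquad\mathbb E_0[y\sinh(\theta y)\cosh(\theta x)]>0 .
$$

This proves (5.1).

Let $\mathbf C^*$ be the identity with its first column replaced by $\mathbf e_1+\varepsilon\mathbf e_2$. Use $\sum_r\widehat{\mathbf E}_r\circ\mathbf c_r^*\in V(\mathbf C^*)$ as a competitor. By (5.1) and the independence of the slices,

$$
\mathrm{LS}(\mathbf C^*)\le\mathrm{LS}(\mathbf I)-2\varepsilon\,\alpha_1\beta_2\operatorname{Re}\langle\mathbf E_1,\mathbf E_2\rangle+\varepsilon^2\,\mathbb E\|\widehat{\mathbf E}_1\|^2 .
$$

The right side is less than $\mathrm{LS}(\mathbf I)$ for small $\varepsilon>0$. ∎

This failure is not caused by nonuniqueness. For $I,J\ge R$ we may take $\mathbf A$ and $\mathbf B$ of full column rank, scaled so that the tensors have norm at most one. Each exact tensor then determines $\mathbf C$ by itself, and (3.4) holds with $\kappa$ independent of $N$ by Proposition 3.4(i). On these data the estimator of subsection 4.3 converges at rate $N^{-1/2}$, while least squares stays a fixed distance from $\mathbf C$.

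## 6. Conclusion

Under a stable uniqueness condition and in admissible formats, we have determined how much a noisy tensor contributes to the estimation of a common factor matrix. Up to constants, the contribution is $1/(\sigma^2+\sigma^4J)$ below a transition in $\sigma^4IJ$ and $(\sigma^4IJ)^{-m}$ above it, and the contributions of different tensors add. The exponent is given by (3.1) for both the coupled CPD and the coupled BTD. Least squares can fail to converge to the common factor at any positive noise level.

Several questions remain open. Our constants depend on $K$, $R$, $L$, and the conditioning. Inside the transition range the two bounds can differ by a factor of order $I$. We have not treated formats with $J<m$, common factors with $k_{\mathbf C}<r_{\mathbf C}$ other than through equal repetition of columns, real data, or unknown noise levels.
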